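# ASAP: Adaptive Scoring with Anytime FPR Control and Minimax TPR at Every Audit Rate, Including Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector with a human in the loop learns the label of every input it flags, but its false positives lie among the inputs it accepts. Existing methods that control the false positive rate (FPR) at all times therefore audit a fraction $p>0$ of accepted inputs. In the guarantee for ASAT (Yamada et al., 2026), which also adapts the scoring function, a factor $1/p$ multiplies the complexity of the search, and the true positive rate (TPR) is not analyzed. We show that audits are needed only to estimate one number, the OOD prevalence, and that held-out in-distribution (ID) data can supply even this. For every $p\in[0,1]$, with high probability, our method keeps the FPR below the tolerance in all rounds, and its TPR in round $t$ is within

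$$\tilde O\Big(\sqrt{d/t}+\big(pt+\beta^\star\min\{t,m\}+t^{2/3}\big)^{-1/2}\Big)$$

of the optimum $1-\beta^\star$ over a class of VC dimension $d$. Here $m$ is the number of held-out ID points. For fixed tolerance and prevalence, we prove a lower bound that matches up to logarithmic factors. In particular, with overlapping distributions and enough ID data, a detector that never audits learns at the same rate as one that sees every label.

## 1 Introduction

A classifier deployed in a safety-critical setting will meet inputs unlike its training data. An OOD detector flags suspicious inputs for a human expert and accepts the rest as ID. A false positive is an accepted OOD input. The operator wants the FPR to stay below a tolerance $\alpha$ throughout deployment. Subject to this, the TPR, which is the fraction of ID inputs accepted, should be as high as possible.

The expert never sees a false positive unless accepted inputs are reviewed too. FSAT (Vishwakarma et al., 2024) and ASAT (Yamada et al., 2026) therefore review each accepted input with probability $p>0$. They call this importance sampling, and we call it *auditing*. FSAT adapts the threshold of a fixed scoring function, while ASAT also retrains the function. Proposition 1 of Yamada et al. calibrates each function on samples that arrive after it was trained. It states that, with probability $1-\delta$, the FPR estimate is accurate at all times after a burn-in to within

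$$\sqrt{\frac{3c_t}{N_t^{(o)}}\Big[2\log\log\frac{3c_tN_t^{(o)}}2+2\log\frac{4U_t|\Lambda|}\delta\Big]},\qquad c_t=1+\frac{(1-p)N_t^{(imp)}}{p^2N_t^{(o)}},\tag{1}$$

and hence that the FPR stays below $\alpha$. Here $N_t^{(o)}$ is the weighted count of those OOD samples, $N_t^{(imp)}$ is the number found by audits, $U_t$ counts updates, and $\Lambda$ is the threshold grid. Two issues remain.

**1) Dependence on Audits.** When the FPR is near $\alpha$, $c_t$ is about $1+\alpha(1-p)/p$. Thus $1/p$ multiplies the complexity term $\log(U_t|\Lambda|)$. The case $p=0$ is excluded, and for very small $p$ the guarantee as stated fails (Appendix C).

**2) No Guarantee on TPR.** Convergence to the best scoring function has only been observed in experiments. Those experiments also reuse training labels for calibration, which the proposition does not cover.

> **Goal:** Control the FPR in every round at every audit rate, including zero, and approach the optimal TPR as fast as any such method can.

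**Our Contribution.**

1. We give a method, ASAP (adaptive scoring, adaptive prevalence), that guarantees both FPR and TPR in every round, for every $p\in[0,1]$. The same labels serve for learning and calibration. The complexity of the scoring class and the audit rate enter through separate, additive terms (Theorem 1).
2. We prove a lower bound that matches, up to logarithms, jointly in the horizon, the VC dimension, the audit rate, the amount of ID data and the overlap (Theorem 2).
3. We extend the guarantees to scoring functions produced by an arbitrary training procedure, as in ASAT (Corollary 1).

| Method | Score | Audit rate | FPR estimation error | TPR guarantee |
|---|---|---|---|---|
| FSAT | Fixed | $p>0$ | $\sqrt{\log\lvert\Lambda\rvert/(pt)}$ | Limited by the fixed score |
| ASAT | Adaptive | $p>0$ | $\sqrt{\log(U_t\lvert\Lambda\rvert)/(pn)}$ | None |
| ASAP | Adaptive | $p\ge0$ | $\sqrt{d_t/t}+1/\sqrt{Q_t}$ | Minimax up to logarithms |

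*Table 1: Orders for fixed tolerance, prevalence and confidence, ignoring iterated logarithms. Here $n$ is the time since training, $d_t$ is the log growth function of the class, and $Q_t=pt+\beta^\star\min\{t,m\}+t^{2/3}$.*

## 2 Preliminaries

### 2.1 Problem Setting

**Data Stream.** The pairs $(x_t,y_t)$ are i.i.d. With probability $\gamma\in(0,1)$, the *prevalence*, we have $y_t=0$ and $x_t\sim\mathcal D_0$ (OOD). Otherwise $y_t=1$ and $x_t\sim\mathcal D_1$ (ID). All of $\gamma,\mathcal D_0,\mathcal D_1$ are unknown. We also hold an independent *reference sample* $x'_1,\dots,x'_m$, drawn i.i.d. from $\mathcal D_1$, where $m=0$ is allowed. We write $P$ for the law of $x_t$ and $\mathcal Df$ for the mean of $f$ under $\mathcal D$.

**Scoring Functions.** A *rule* is a function $r:\mathcal X\to[0,1]$ that flags $x$ with probability $r(x)$. Given a class $\mathcal G$ of scoring functions and any nonempty $\Lambda\subseteq\mathbb R$, let

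$$\mathcal H=\{x\mapsto\mathbb 1\{g(x)\le\lambda\}:g\in\mathcal G,\lambda\in\Lambda\}\cup\{1\},$$

and let $\mathcal R$ be the set of finite convex combinations of members of $\mathcal H$. Applying a rule $r$ amounts to comparing the score $1-r(x)$ with a uniform random threshold.

Let $\Pi(n)$ be the largest number of restrictions of $\mathcal H$ to $n$ points, and put $d_n=\log\Pi(n)$. If $\mathcal H$ has VC dimension $d$, Sauer's lemma gives $d_n\le d\log(n+1)$. We make the usual measurability assumptions on suprema and on the choice of maximizers.

**Human Feedback.** Before round $t$ the system chooses a rule $\hat r_t$. A flagged input is always reviewed, and an accepted input is reviewed with probability $p\in[0,1]$. Let $o_t$ indicate a review. The system always sees $x_t$, and it sees $y_t$ only if $o_t=1$.

**Population-level FPR and TPR.** We set $\mathrm{FPR}(r)=1-\mathcal D_0r$ and $\mathrm{TPR}(r)=1-\mathcal D_1r$. Fix $\alpha,\delta\in(0,1)$, and call $r$ *safe* if $\mathrm{FPR}(r)\le\alpha$. Our benchmark is

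$$\mathrm{TPR}^\star=\sup\{\mathrm{TPR}(r):r\in\mathcal R\text{ is safe}\},\qquad\beta^\star=1-\mathrm{TPR}^\star.\tag{P1}$$

This is at least the optimum over pairs $(g,\lambda)$ targeted by ASAT.

## 3 Methodology

Let $\mu_y(r)=\mathbb E[r(x_t)\mathbb 1\{y_t=y\}]$ be the mass of class $y$ that $r$ flags. The method rests on the identity

$$\mathrm{FPR}(r)=1-\mu_0(r)/\gamma.\tag{2}$$

The numerator involves only inputs that $r$ itself would send to the expert. The denominator is the same for every rule. We estimate the two separately.

### 3.1 ASAP Workflow

Epoch $k=0,1,\dots$ consists of the $n_k=2^k$ rounds $E_k=\{2^k,\dots,2^{k+1}-1\}$. We keep a convex set $\mathcal C_k\subseteq\mathcal R$ of candidates, one candidate $f_k\in\mathcal C_k$, and a margin $s_k\in(0,1]$. Throughout the epoch, the deployed rule and its review probability are

$$r_k=s_k+(1-s_k)f_k,\qquad\pi_k=r_k+p(1-r_k).$$

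Flags caused by the margin count against the TPR like any others. We use the constants

$$\ell_k=\log\frac{16(k+1)(k+2)}\delta,\qquad e_k=\sqrt{\frac{d_{2n_k}+\ell_k}{n_k}},\qquad\varepsilon_k=13e_k.$$

At the end of the epoch we estimate $\mu_y$ by

$$\hat\mu_{y,k}(f)=\frac1{n_k}\sum_{t\in E_k}\frac{o_t\mathbb 1\{y_t=y\}}{\pi_k(x_t)}f(x_t).$$

### 3.2 Learning the Prevalence

**Direct Estimate.** The first estimate of $\gamma$ is $\hat\mu_{0,k}(1)$, with radius $3\sqrt{\ell_k/(n_k\max\{p,s_k\})}$.

**Reference Estimate.** An ID input reaches the expert with probability $q_k=\mathcal D_1\pi_k$, which the reference sample lets us measure. The expert finds ID inputs at rate $(1-\gamma)q_k$. The ratio of these two rates identifies $\gamma$ without any audit. If $2^{k+1}-1\le m$, we compute

$$\hat q_k=\frac1{n_k}\sum_{i\in E_k}\pi_k(x'_i),\qquad\hat a_k=\frac1{n_k}\sum_{t\in E_k}o_t\mathbb 1\{y_t=1\}.$$

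The second estimate is $1-\hat a_k/\hat q_k$, with radius $5\sqrt{\ell_k/(n_k\hat q_k)}$. Each reference point is used at most once.

Both estimates are clipped to $[0,1]$. We let $(\hat\gamma_k,w_k)$ be the estimate and radius with the smallest radius among these and $(\hat\gamma_{k-1},w_{k-1})$.

### 3.3 Learning Scoring Functions and Thresholds

**FPR Estimate and Margin.** Following (2), put

$$\widehat{\mathrm{FPR}}_k(f)=1-\frac{\hat\mu_{0,k}(f)}{\hat\gamma_k},\qquad\psi_k=\frac{\varepsilon_k+w_k}{\hat\gamma_k},\qquad s_{k+1}=\min\Big\{1,\frac{2\psi_k}\alpha\Big\}.\tag{Q1}$$

If $\hat\gamma_k=0$, we set $\widehat{\mathrm{FPR}}_k=1$ and $\psi_k=\infty$.

**Model Selection.** We keep the candidates that could be safe and optimal:

$$\begin{aligned}\mathcal A_k&=\{f\in\mathcal C_k:\widehat{\mathrm{FPR}}_k(f)\le\alpha+\psi_k\},\\ \mathcal C_{k+1}&=\Big\{f\in\mathcal A_k:\hat\mu_{1,k}(f)\le\min_{\mathcal A_k}\hat\mu_{1,k}+3\varepsilon_k+s_{k+1}\Big\}.\end{aligned}\tag{3}$$

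If the first set is empty, we use $\mathcal A_k=\mathcal C_k$.

**Choosing the Scoring Function.** All surviving candidates are nearly optimal, so we choose among them for the labels they will produce. With $\nu_k=1/\lceil1/e_k\rceil$, let

$$f_{k+1}\in\arg\max_{f\in\mathcal C_{k+1}}\sum_{t\in E_k}\log\big(f(x_t)+\nu_k\big).\tag{P2}$$

The extrema in (3) and (P2) are attained. Indeed, the problems depend only on values at past inputs, where $\mathcal R$ restricts to a polytope and all constraints are linear.

> **Algorithm 1 (ASAP).** Start with $\mathcal C_0=\mathcal R$, $f_0=1$, $s_0=1$ and $(\hat\gamma_{-1},w_{-1})=(0,1)$. For $k=0,1,\dots$:
> 1. Deploy $\hat r_t=r_k$ for $t\in E_k$.
> 2. Update $(\hat\gamma_k,w_k)$ as in Section 3.2.
> 3. Compute $s_{k+1}$ by (Q1), $\mathcal C_{k+1}$ by (3), and $f_{k+1}$ by (P2).

### 3.4 Externally Trained Scoring Functions

Suppose instead that an arbitrary procedure trains scoring functions at arbitrary times. It may use everything observed so far, but not the unused reference points. We then work in phases $j=1,2,\dots$

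Let $\mathcal G_j$ consist of the $U_j\ge1$ functions trained before phase $j$, and let $\mathrm{TPR}_j^\star=1-\beta_j^\star$ be its optimum in (P1). Start a new copy of Algorithm 1 with class $\mathcal G_j$, failure probability $\delta/(j(j+1))$, and $m_j=\lfloor m/(j(j+1))\rfloor$ unused reference points.

When the copy has processed $i-1$ inputs, route the next input to it with probability $\sqrt{i/2^j}$. Otherwise apply the last rule used by the previous copy, or the rule $1$ if $j=1$. The phase ends when the copy has processed $2^j$ inputs. For finite $\Lambda$, each update solves convex programs in $U_j|\Lambda|+1$ variables.

## 4 Theoretical Analysis

We analyze the stationary setting, and all proofs are in Appendix B. Define

$$L_t=\log\frac{16\log_2^2(2t)}\delta,\qquad Q_t=pt+\beta^\star\min\{t,m\}+t^{2/3},\qquad\Psi_t=\sqrt{\frac{d_t+L_t}t}+\sqrt{\frac{L_t}{Q_t}}.$$

**Theorem 1.** *For every $p\in[0,1]$, $m\ge0$ and $(\gamma,\mathcal D_0,\mathcal D_1)$, Algorithm 1 satisfies all of the following with probability at least $1-\delta$.*

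*a) For all $k\ge0$ and $t\in E_{k+1}$,*
$$\sup_{f\in\mathcal C_k}\big|\widehat{\mathrm{FPR}}_k(f)-\mathrm{FPR}(f)\big|\le\psi_k\quad\text{and}\quad\min\{1,\psi_k\}\le70\,\Psi_t/\gamma.$$

*b) For all $t\ge1$, $\mathrm{FPR}(\hat r_t)\le\alpha$.*

*c) For all $t\ge1$,*
$$\mathrm{TPR}^\star-\mathrm{TPR}(\hat r_t)\le\frac{700}{\alpha\gamma(1-\gamma)}\,\Psi_t.$$

Call an algorithm *$\delta$-safe* if, for every $(\gamma,\mathcal D_0,\mathcal D_1)$, all its rules are safe with probability at least $1-\delta$. It may know the horizon and may use rules outside $\mathcal R$.

**Theorem 2.** *Let $\alpha,\gamma\le1/2$, $\delta\le1/10$, $p\in[0,1]$, $\beta\in[0,1/4]$, $m\ge0$ and $T\ge1$. Let $\mathcal H$ have VC dimension $d\ge3$. For every $\delta$-safe algorithm there are $\mathcal D_0,\mathcal D_1$ with $\beta^\star\ge\beta$ such that, at prevalence $\gamma$, with probability at least $1/4$,*

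$$\frac1T\sum_{t=1}^T\big(\mathrm{TPR}^\star-\mathrm{TPR}(\hat r_t)\big)\ge\frac1{256}\max\Bigg\{\min\Big\{1,\sqrt{\frac dT}\Big\},\ \sqrt{\frac{\alpha\gamma}{pT+\beta\min\{T,m\}+T^{2/3}}}\Bigg\}.$$

**Corollary 1.** *For any training procedure and any $p\in[0,1]$, phase $j$ of Section 3.4 has expected length at most $2^{j+1}$. With probability at least $1-\delta$, every rule deployed is safe, and in every round of every phase $j\ge2$,*

$$\mathrm{TPR}^\star_{j-1}-\mathrm{TPR}(\hat r_t)\le\frac C{\alpha\gamma(1-\gamma)}\Bigg(\sqrt{\frac{\log\big(jU_j\min\{|\Lambda|,n\}/\delta\big)}n}+\sqrt{\frac{\log(j/\delta)}{pn+\beta_j^\star\min\{n,m_j\}+n^{2/3}}}\Bigg),$$

*where $n=2^j$ and $C$ is an absolute constant.*

**Interpretation.** The sequence $\sqrt t\,\Psi_t$ is nondecreasing, so $\sum_{t\le T}\Psi_t\le2T\Psi_T$. For fixed $\alpha$ and $\gamma$, Theorems 1 and 2 therefore determine the minimax average TPR gap over $\{\beta^\star\ge\beta\}$ up to logarithmic factors. The algorithm knows neither $\gamma$ nor $\beta^\star$.

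The quantity $Q_t$ is an effective number of audits. Its three terms come from actual audits, from the ID inputs that every safe rule must flag, and from the margin. Once $Q_t\ge t/d$, the rate is $\tilde O(\sqrt{d/t})$, which is optimal even when all labels are revealed. Any one of the following suffices:

- $p\ge1/d$;
- $\beta^\star\min\{t,m\}\ge t/d$;
- $t\le d^3$.

The condition $\beta^\star>0$ holds, for example, whenever $\mathcal D_0$ is absolutely continuous with respect to $\mathcal D_1$. In that case $\mathcal D_1r\to0$ forces $\mathrm{FPR}(r)\to1$.

**Discussion.** Parts a) and b) of Theorem 1 correspond to the two parts of Proposition 1 of Yamada et al., and part c) has no counterpart there. Corollary 1 gives the closest comparison. It has the same complexity term $\log(U|\Lambda|)$ as (1), without the factor $1/p$.

A width of the form (1), made uniform over a VC class, has order $\sqrt{d/(pt)}$. Balancing it against the cost of the audits gives about $d^{1/3}T^{2/3}$ more reviews of ID inputs than the optimal rule needs. With $p=0$ and $m\ge T$, Theorem 1 reduces this to $\tilde O\big(\sqrt{(d+1/\beta^\star)T}\big)$.

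Unlike ASAT, we use randomized rules. Without randomization, no $\delta$-safe algorithm satisfies c) for all distributions (Remark 1).

**Proof Sketch.** The optimality condition for (P2) implies that $P(f/\pi_{k+1})\le18$ for every surviving candidate $f$. So the numerator in (2) is estimated at rate $\sqrt{d_t/t}$, whatever $p$ is. Elimination keeps the candidates nearly safe and nearly optimal, and the margin makes the deployed rule safe. A safe rule flags at least a fraction $\beta^\star$ of ID inputs, which in turn bounds the radius of the reference estimate. For the prevalence term of the lower bound, we relabel a small fraction of ID inputs as OOD. Only reviews and the reference sample can detect this change.

## 5 Related Works

**FPR Control for OOD Detection.** The protocol and the anytime FPR objective are due to Vishwakarma et al. (2024), and their extension to adaptive scores is due to Yamada et al. (2026). Offline, Liu et al. (2018) guarantee a detection rate from an ID sample and an unlabeled mixture, given an upper bound on the prevalence. Blanchard et al. (2010) show that such samples alone yield no nontrivial distribution-free upper confidence bound on it. Our reference estimate obtains the missing bound from labels the expert provides anyway. It is a ratio estimator of the kind used in capture–recapture studies (Seber, 1982). Problem (P1) is Neyman–Pearson classification, studied with fully labeled data by Scott and Nowak (2005) and Rigollet and Tong (2011).

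**Time-uniform Risk Control.** Xu et al. (2024) calibrate a fixed score from importance-weighted labels. Hultberg et al. (2026) obtain the optimal iterated-logarithm rate for a fixed score from labeled data. Ge et al. (2025) use semi-bandit feedback, in which an error is known to have occurred even when its label is hidden. Liang et al. (2026) and Cheng et al. (2026) allow scores trained online, with every label revealed. These results do not cover errors that leave no trace in the feedback.

**Learning from One-sided Feedback.** The feedback at $p=0$ is apple tasting (Helmbold et al., 2000). Bechavod et al. (2019) impose a per-round fairness constraint under such feedback and trade its violation against regret. Cube-root rates are familiar from trade-offs of this kind.

Several of our tools come from the bandit literature. Elimination with a low-variance exploration policy, and the sparsification in Lemma 4, follow Dudík et al. (2011). Elimination over mixtures under constraints follows Badanidiyuru et al. (2014), and a logarithmic potential appears in Agarwal et al. (2014). Mixing with a known safe action is standard (Pacchiano et al., 2021). Our contribution is to confine the need for audits to the scalar in (2), to estimate that scalar without audits, and to determine the resulting minimax rate.

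## 6 Conclusion

Anytime FPR control with adaptive scoring separates into learning what each rule catches and learning how common OOD inputs are. The first task needs no audits. The second can draw on audits, held-out ID data or the safety margin, and ASAP uses them at the minimax rate up to logarithms.

## 7 Limitations and Future Work

**Constants and Computation.** We do not determine the optimal dependence on $\alpha$ and $\gamma$. For constant $p$, our width scales as $1/\gamma$, whereas (1) scales as $1/\sqrt\gamma$. Part a) covers only the surviving candidates. Exact optimization over a neural network class is generally intractable, and Corollary 1 avoids it by competing with the functions actually trained. The numerical constants are large, and we report no experiments.

**Shift and Noise.** We assume a stationary stream and correct labels. The reference sample must be held out from training and must follow the deployed ID distribution. If this is doubtful, one should take $m=0$.

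## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- Badanidiyuru, Langford, Slivkins. Resourceful contextual bandits. COLT, 2014.
- Bechavod, Ligett, Roth, Waggoner, Wu. Equal opportunity in online classification with partial feedback. NeurIPS, 2019.
- Blanchard, Lee, Scott. Semi-supervised novelty detection. JMLR, 2010.
- Cheng, Liang, Barber. Rolling conformal prediction in sequential model training. arXiv:2609.26951, 2026.
- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin, Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- Ge, Bastani, Bastani. Stochastic online conformal prediction with semi-bandit feedback. ICML, 2025.
- Helmbold, Littlestone, Long. Apple tasting. Information and Computation, 2000.
- Hultberg, Zachariah, Ribeiro. Anytime-valid conformal risk control. arXiv:2602.04364, 2026.
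- Liang, Ren, Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.
- Liu, Garrepalli, Dietterich, Fern, Hendrycks. Open category detection with PAC guarantees. ICML, 2018.
- Pacchiano, Ghavamzadeh, Bartlett, Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
- Rigollet, Tong. Neyman–Pearson classification, convexity and stochastic constraints. JMLR, 2011.
- Scott, Nowak. A Neyman–Pearson approach to statistical learning. IEEE Trans. Inf. Theory, 2005.
- Seber. The Estimation of Animal Abundance and Related Parameters. 2nd ed., 1982.
- Vishwakarma, Lin, Vinayak. Taming false positives in out-of-distribution detection with human feedback. AISTATS, 2024.
- Xu, Karampatziakis, Mineiro. Active, anytime-valid risk controlling prediction sets. NeurIPS, 2024.
- Yamada, Vishwakarma, Vinayak. ASAT: Adaptive scoring and thresholding with human feedback for robust out-of-distribution detection. TMLR, 2026. arXiv:2505.02299.

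# Appendix

Appendix A lists the notation, and Appendix B contains the proofs. Appendix C examines the width (1) at small audit rates.

## A Glossary

| Symbol | Meaning |
|---|---|
| $\gamma,\ p,\ m$ | prevalence, audit rate, size of the reference sample |
| $\beta^\star$ | infimum of $\mathcal D_1r$ over safe $r\in\mathcal R$ |
| $\mu_0(r),\ \mu_1(r)$ | flagged masses $\gamma\mathcal D_0r$ and $(1-\gamma)\mathcal D_1r$ |
| $\mathcal C_k,\ f_k,\ s_k$ | candidates, chosen candidate, margin |
| $r_k,\ \pi_k$ | deployed rule, review probability |
| $\varepsilon_k,\ w_k,\ \psi_k$ | confidence radii for $\mu_y$, for $\gamma$ and for the FPR |

## B Proofs

**Summary of the Setting.** Lemmas 2–4 are conditional on everything used before epoch $k$. Then $\pi_k$ is fixed, the triples $(x_t,y_t,o_t)_{t\in E_k}$ are i.i.d., and the reference points of the epoch are i.i.d. from $\mathcal D_1$. We write $P_k$ for the empirical mean over the epoch. Three facts hold on every sample path.

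- **(F1)** $e_{k+1}\le e_k$, because $\Pi(2n)\le\Pi(n)^2$ and $\ell_{k+1}\le2\ell_k$.
- **(F2)** $s_{k+1}\ge\min\{1,2(\varepsilon_k+w_k)\}$, because $\alpha\hat\gamma_k\le1$. With (F1) and $w_{k-1}\le1$, this gives $s_k\ge\min\{1,e_k\}$ and $s_k\ge w_{k-1}$.
- **(F3)** $\pi_k\ge\max\{p,s_k,f_k\}$.

**Proof Outline.** Lemma 1 is a standard symmetrization bound, proved for completeness. Lemma 2 controls the denominator in (2), and Lemmas 3 and 4 control the numerator. Theorem 1 follows by induction over epochs.

**Lemma 1.** *Let $\Phi$ be a class of nonnegative, uniformly bounded functions with at most $N$ restrictions to any $2n$ points. Let $\mathbb E_n$ be the empirical mean of an i.i.d. sample of size $n$, and fix $\kappa,\ell>0$. With probability at least $1-2e^{-\ell}$, every $\phi\in\Phi$ satisfies*

$$|\mathbb E\phi-\mathbb E_n\phi|\le\frac\kappa2(\mathbb E\phi^2+\mathbb E_n\phi^2)+\frac{\log N+\ell}{\kappa n}.\tag{4}$$

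*If all $\phi\le B$ and $\kappa=1/B$, then on this event*

$$\mathbb E\phi\le3\mathbb E_n\phi+\frac{2B(\log N+\ell)}n,\qquad\mathbb E_n\phi\le3\mathbb E\phi+\frac{2B(\log N+\ell)}n.\tag{5}$$

*Proof.* Let $(z_i)$ be the sample, let $(z_i')$ be an independent copy, and put $a_i=\phi(z'_i)-\phi(z_i)$. Nonnegativity gives $a_i^2\le\phi(z_i')^2+\phi(z_i)^2$. By Jensen's inequality,

$$\mathbb E\sup_\phi\exp\Big(\kappa n(\mathbb E\phi-\mathbb E_n\phi)-\frac{\kappa^2n}2(\mathbb E\phi^2+\mathbb E_n\phi^2)\Big)\le\mathbb E\sup_\phi\prod_ie^{\kappa a_i-\kappa^2a_i^2/2}.$$

The right side is unchanged if each $a_i$ is multiplied by an independent uniform sign. Given both samples, the supremum is at most a sum of $N$ terms, each with mean $\prod_i\cosh(\kappa a_i)e^{-\kappa^2a_i^2/2}\le1$. Markov's inequality gives one direction of (4), and replacing $a_i$ by $-a_i$ gives the other. For (5), use $\phi^2\le B\phi$ and rearrange. ∎

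**Lemma 2.** *With probability at least $1-6e^{-\ell_k}$, each estimate of $\gamma$ formed in epoch $k$ is within its radius of $\gamma$. On the same event, if $2^{k+1}-1\le m$, then $w_k\le10\sqrt{\ell_k/(n_kq_k)}$.*

*Proof.* Put $\zeta=\ell_k/n_k$. By Bernstein's inequality, the average of $n_k$ i.i.d. variables in $[0,B]$ with variance at most $v$ is within $\sqrt{2v\zeta}+2B\zeta/3$ of its mean, except with probability $2e^{-\ell_k}$. We apply this three times.

For the direct estimate, (F3) allows $B=v=1/\max\{p,s_k\}$. With $u=\sqrt{v\zeta}$, the error is at most $\sqrt2u+2u^2/3\le3u$ if $u\le1$. If $u>1$, clipping bounds the error by $1\le3u$.

For the reference estimate, drop the index $k$. Both $\hat q$ and $\hat a$ average variables in $[0,1]$, with means $q$ and $(1-\gamma)q$. Each is therefore within $\sqrt{2q\zeta}+2\zeta/3$ of its mean. In particular $(\sqrt q-\sqrt{\zeta/2})^2\le\hat q+7\zeta/6$, so

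$$\sqrt q\le\sqrt{\hat q}+2\sqrt\zeta.\tag{6}$$

Now put $u=\sqrt{\zeta/\hat q}$. By (6),

$$\Big|\frac{\hat a}{\hat q}-(1-\gamma)\Big|\le\frac{2\sqrt{2q\zeta}+4\zeta/3}{\hat q}\le3u+7u^2.$$

This is at most $5u$ if $u\le1/5$. Otherwise clipping bounds the error by $1\le5u$.

Finally, if $q\ge16\zeta$, then (6) gives $\hat q\ge q/4$, so $w_k\le5u\le10\sqrt{\zeta/q}$. If $q<16\zeta$, then $w_k\le1\le10\sqrt{\zeta/q}$. ∎

**Lemma 3.** *With probability at least $1-8e^{-\ell_k}$, we have $|\hat\mu_{y,k}(f)-\mu_y(f)|\le\varepsilon_k$ for both $y\in\{0,1\}$ and all $f\in\mathcal R$ with $P(f/\pi_k)\le18$.*

*Proof.* If $e_k>1$, then $\pi_k=1$ by (F2), and the error is at most $1$. Otherwise $s_k\ge e_k$.

Fix $y$ and put $W=o_t\mathbb 1\{y_t=y\}/\pi_k(x_t)\le1/s_k$. For $h\in\mathcal H$, the function $\phi_h=Wh(x_t)$ has mean $\mu_y(h)$ and satisfies $\mathbb E\phi_h^2\le P(h/\pi_k)$. The classes $\{\phi_h\}$ and $\{\phi_h^2\}$ each have at most $\Pi(2n_k)$ restrictions to $2n_k$ points. Applying (5) to the second class with $B=s_k^{-2}$ gives

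$$P_k\phi_h^2\le3P(h/\pi_k)+2e_k^2/s_k^2\le3P(h/\pi_k)+2.$$

Applying (4) to the first class with $\kappa=e_k/6$ then gives

$$|\hat\mu_{y,k}(h)-\mu_y(h)|\le e_k\Big(\frac13P(h/\pi_k)+\frac16+6\Big).$$

The left side is convex in $h$ and the right side is affine, so the inequality extends to $\mathcal R$. If $P(f/\pi_k)\le18$, the right side is at most $13e_k$. Over both values of $y$, we used Lemma 1 four times. ∎

**Lemma 4.** *With probability at least $1-2e^{-\ell_k}$, every $f\in\mathcal C_{k+1}$ satisfies $P(f/\pi_{k+1})\le18$.*

*Proof.* Let $M=\lceil1/e_k\rceil$ and $\nu=\nu_k=1/M$. For $h_0,\dots,h_M\in\mathcal H$, consider

$$\phi=\frac{Mh_0}{1+h_1+\dots+h_M}\in[0,M].$$

These functions have at most $\Pi(2n_k)^{M+1}$ restrictions to $2n_k$ points. By (5), with the stated probability they all satisfy

$$P\phi\le3P_k\phi+2M(M+1)e_k^2.\tag{7}$$

Take any $f,f'\in\mathcal R$. Draw $h_0$ from a mixture representing $f$, and draw $h_1,\dots,h_M$ from one representing $f'$, all independently. At a fixed $x$, the sum $S=h_1+\dots+h_M$ is binomial with parameters $M$ and $f'(x)$. Jensen's inequality and the binomial bound $\mathbb E[1/(1+S)]\le1/((M+1)f')$ give

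$$\frac1{f'+\nu}\le\mathbb E\frac M{1+S}\le\min\Big\{\frac1{f'},\frac1\nu\Big\}\le\frac2{f'+\nu}.$$

Averaging (7) over the draws therefore gives, simultaneously for all $f,f'\in\mathcal R$,

$$P\frac f{f'+\nu}\le6P_k\frac f{f'+\nu}+2(1+e_k)(1+2e_k).\tag{8}$$

If $s_{k+1}=1$, then $\pi_{k+1}=1$ and the claim is trivial. Otherwise (F2) gives $e_k<1/26$ and $s_{k+1}\ge e_k\ge\nu$. The last term of (8) is then at most $3$, and $\pi_{k+1}\ge(f_{k+1}+\nu)/2$ by (F3).

Since $\mathcal C_{k+1}$ is convex, the derivative of (P2) at $f_{k+1}$ toward any $f\in\mathcal C_{k+1}$ is nonpositive. Hence

$$P_k\frac f{f_{k+1}+\nu}\le P_k\frac{f_{k+1}}{f_{k+1}+\nu}\le1.$$

Taking $f'=f_{k+1}$ in (8) yields $P(f/\pi_{k+1})\le2(6+3)=18$. ∎

**Proof of Theorem 1.** The events of Lemmas 2–4 hold for all $k$ with probability at least $1-\sum_k16e^{-\ell_k}=1-\delta$. We work on their intersection.

*Step 1: estimation.* By Lemma 4 and $\pi_0=1$, Lemma 3 applies to every $f\in\mathcal C_k$. By Lemma 2, $|\hat\gamma_k-\gamma|\le w_k$. If $\hat\gamma_k>0$, then

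$$\widehat{\mathrm{FPR}}_k(f)-\mathrm{FPR}(f)=\frac{(\hat\gamma_k-\gamma)\mathcal D_0f+\mu_0(f)-\hat\mu_{0,k}(f)}{\hat\gamma_k}.$$

This proves the first inequality of a), which is trivial if $\hat\gamma_k=0$. Put $\eta_k=\varepsilon_k+w_k$. Since $\gamma\le2\max\{\hat\gamma_k,\eta_k\}$, we also have

$$\min\{1,\psi_k\}\le\frac{2\eta_k}\gamma,\qquad s_{k+1}\le\frac{4\eta_k}{\alpha\gamma}.\tag{9}$$

*Step 2: safety.* Put $\mu^\star=(1-\gamma)\beta^\star$, and let $\mathcal O_k$ be the set of safe $f\in\mathcal R$ with $\mu_1(f)\le\mu^\star+\varepsilon_k$. These sets are nonempty, and they decrease by (F1). We show by induction that $\mathcal O_k\subseteq\mathcal C_k$ and that $r_k$ is safe. Both claims hold for $k=0$.

Assume them for $k$, and write $s=s_{k+1}$. By Step 1, $\mathcal O_k$ is contained in the first set in (3), so that set is nonempty. Every $f\in\mathcal A_k$ has $\mathrm{FPR}(f)\le\alpha+2\psi_k$. The rule $s+(1-s)f\in\mathcal R$ has FPR equal to $(1-s)\mathrm{FPR}(f)$. This is $0$ if $s=1$, and otherwise it is at most $\alpha+2\psi_k-s\alpha=\alpha$. So all these rules are safe, including $r_{k+1}$.

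Their safety also gives $\mu^\star\le\mu_1(f)+s$ for all $f\in\mathcal A_k$. Consequently,

$$\min_{\mathcal A_k}\hat\mu_{1,k}\ge\mu^\star-s-\varepsilon_k,\qquad\text{while}\qquad\hat\mu_{1,k}\le\mu^\star+2\varepsilon_k\ \text{ on }\mathcal O_k.\tag{10}$$

By (3), $\mathcal O_{k+1}\subseteq\mathcal O_k\subseteq\mathcal C_{k+1}$. This completes the induction and proves b).

*Step 3: optimality.* By (3), Lemma 3 and the second part of (10), we have $\mu_1(f_{k+1})\le\mu^\star+6\varepsilon_k+s$. Hence $\mu_1(r_{k+1})-\mu^\star\le6\varepsilon_k+2s$. If $s<1$, this is at most $5s$ by (F2). If $s=1$, then $\mu_1(r_{k+1})-\mu^\star\le5s$ trivially. With (9),

$$\mathrm{TPR}^\star-\mathrm{TPR}(r_{k+1})\le\frac{5s_{k+1}}{1-\gamma}\le\frac{20\eta_k}{\alpha\gamma(1-\gamma)}.\tag{11}$$

*Step 4: rates.* Let $t\in E_{k+1}$, so that $2n_k\le t<4n_k$ and $\ell_k\le L_t$. Then $\varepsilon_k\le26\sqrt{(d_t+L_t)/t}$. We bound $w_k$ in three ways, reading division by zero as $+\infty$.

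First, the direct estimate gives $w_k\le6\sqrt{L_t/(pt)}$.

Second, $w_k\le w_{k-1}\le s_k$ by (F2), and the direct estimate gives $w_k^2\le9\ell_k/(n_ks_k)$. Multiplying these yields $w_k^3\le36L_t/t$. Since $L_t\ge1$, we get $w_k\le4\sqrt{L_t/t^{2/3}}$.

Third, suppose $m\ge1$, and let $j\le k$ be the largest index with $2^{j+1}-1\le m$. Then $n_j\ge\min\{t,m\}/4$. Since $r_j\in\mathcal R$ is safe, $q_j\ge\mathcal D_1r_j\ge\beta^\star$. Lemma 2 gives

$$w_k\le w_j\le20\sqrt{\frac{L_t}{\beta^\star\min\{t,m\}}}.$$

The largest of the three terms of $Q_t$ is at least $Q_t/3$. So $w_k\le35\sqrt{L_t/Q_t}$ and $\eta_k\le35\Psi_t$. Substituting in (9) and (11) proves a), and proves c) for $t\ge2$. For $t=1$, the bound in c) exceeds $1$. ∎

**Proof of Corollary 1.** With $n=2^j$, the expected length of the phase is $\sum_{i\le n}\sqrt{n/i}\le2n$.

Condition on the history before the phase. The class $\mathcal G_j$ is then fixed, and the reference points of the copy are fresh. Its inputs are i.i.d., because the routing coins are independent of them. So Theorem 1 applies to each copy, and it holds for all copies together with probability at least $1-\delta$. Every deployed rule is then a mixture of two safe rules, hence safe.

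Let $\Psi^{(j)}$ be the rate for copy $j$, and put $K=700/(\alpha\gamma(1-\gamma))$. Since $\mathrm{TPR}_j^\star\ge\mathrm{TPR}_{j-1}^\star$, the gap to $\mathrm{TPR}^\star_{j-1}$ is at most

$$K\Big(\sqrt{i/n}\,\Psi_i^{(j)}+\Psi^{(j-1)}_{n/2}\Big)\le K\Big(\Psi_n^{(j)}+\Psi_{n/2}^{(j-1)}\Big),$$

because $\sqrt i\,\Psi_i^{(j)}$ is nondecreasing. For both copies, $\Pi(n)\le U_j\min\{|\Lambda|,n\}+1$ and $L_n=O(\log(j/\delta))$. The claim follows from $\beta_{j-1}^\star\ge\beta_j^\star$ and $m_{j-1}\ge m_j$. ∎

**Proof of Theorem 2.** We give one construction for each term of the maximum. Both are supported on a set shattered by $\mathcal H$, on which $\mathcal R$ realizes every $[0,1]$-valued function.

*The prevalence term.* Let instance $\mathsf P$ have prevalence $\gamma$ and support $\{a,b\}$, with $\mathcal D_0(a)=\alpha$ and $\mathcal D_1(b)=\beta$. A safe rule satisfies $(1-\alpha)(1-r(b))\le\alpha r(a)$, and hence $1-r(b)\le r(a)$. Therefore

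$$\mathcal D_1r=\beta+(1-\beta)r(a)-\beta(1-r(b))\ge\beta+r(a)/2.\tag{12}$$

The rule that flags only $b$ is safe, so $\beta^\star=\beta$.

Put $Q=pT+\beta\min\{T,m\}+T^{2/3}$ and $\theta=\frac14\sqrt{\alpha\gamma/Q}\le1/8$. Let $B=\{a,b\}$ if $m\ge T$, and $B=\{a\}$ otherwise. Obtain $\mathsf P'$ from $\mathsf P$ by relabeling each ID input in $B$ as OOD with probability $\theta$. The law of $x_t$ is unchanged.

Under $\mathsf P'$, the OOD mass at $a$ is $\omega=\alpha\gamma+\theta(1-\gamma)(1-\beta)$, and the prevalence is $\gamma'\le\gamma+\theta(1-\gamma)$. A rule that is safe for $\mathsf P'$ has $\omega(1-r(a))\le\alpha\gamma'$, so

$$r(a)\ge\omega r(a)\ge\theta(1-\gamma)(1-\beta-\alpha)\ge\theta/8.\tag{13}$$

We bound divergences using $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ for Bernoulli laws. For $x\in B$, let $z=\mathsf P(y=1\mid x)$, and note that $1-z\ge\alpha\gamma$. A label observed at $x$ contributes $\mathrm{kl}(z,(1-\theta)z)\le2\theta^2z/(\alpha\gamma)$. Given the past, round $t$ therefore contributes at most

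$$\frac{2\theta^2}{\alpha\gamma}\big(p+\hat r_t(a)+\beta\,\mathbb 1\{m\ge T\}\big).$$

If $m\ge T$, the ID distribution is unchanged, so the reference sample contributes nothing. Otherwise $\mathcal D_1(b)$ becomes $\beta/(1-\theta(1-\beta))$, and each reference point contributes at most $\beta(1-\beta)\theta^2/(1-\theta)\le2\beta\theta^2$.

Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{u\le t}\hat r_u(a)<\theta T/8$. This is a stopping time, because each rule is chosen before its round. By the chain rule, the divergence between the two experiments stopped at $\tau$ is at most

$$\frac{2\theta^2}{\alpha\gamma}\Big(pT+\frac{\theta T}8+\beta\min\{T,m\}\Big)\le\frac{2\theta^2Q}{\alpha\gamma}=\frac18,$$

where we used $\theta\le T^{-1/3}$. By (13), $\mathsf P'(\tau<T)\ge1-\delta$. Pinsker's inequality then gives $\mathsf P(\tau<T)\ge3/4-\delta$. So with $\mathsf P$-probability at least $3/4-2\delta>1/4$, all rules are safe and $\tau<T$. On this event, (12) shows that the average gap is at least $\theta/16=\sqrt{\alpha\gamma/Q}/64$.

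*The complexity term.* This is an Assouad argument, and it holds even if every label is revealed. Let $J=\lfloor(d-1)/2\rfloor\ge d/4$ and $\theta=\frac18\min\{1,\sqrt{J/T}\}$. Take shattered points $b$ and $(i,\pm1)$ for $i\le J$. Let $\mathcal D_1$ be uniform on the points $(i,\pm1)$. For $\sigma\in\{\pm1\}^J$, put

$$\mathcal D_0(i,\sigma_i)=\frac{\alpha(1-\theta)}J,\qquad\mathcal D_0(i,-\sigma_i)=\frac{\alpha(1+\theta)}J,\qquad\mathcal D_0(b)=1-2\alpha.$$

For a rule $r$, let $u$ and $v$ be the averages of $1-r$ over the points $(i,\sigma_i)$ and $(i,-\sigma_i)$ respectively. Safety implies $(1-\theta)u+(1+\theta)v\le1$, so

$$\mathrm{TPR}(r)=\frac{u+v}2\le\frac12+\frac\theta2(u-v).\tag{14}$$

In particular, $\beta^\star\ge1/4\ge\beta$. The choice $u=1$, $v=\theta/(1+\theta)$, $r(b)=1$ is safe, so $\mathrm{TPR}^\star\ge\frac12+\frac\theta{2(1+\theta)}$.

The average of $u-v$ over the $T$ rounds is $Z=J^{-1}\sum_i\sigma_iZ_i$, where

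$$Z_i=\frac1T\sum_{t\le T}\big(\hat r_t(i,-1)-\hat r_t(i,1)\big)\in[-1,1].$$

The divergence between two instances that differ only in $\sigma_i$ is at most

$$T\,\frac{2\alpha\gamma\theta}J\log\frac{1+\theta}{1-\theta}\le\frac{5\alpha\gamma\theta^2T}J\le\frac1{50}.$$

Their total variation distance is thus at most $1/10$. For uniform $\sigma$, this gives $\mathbb E[\sigma_iZ_i]\le1/10$ for every $i$. Hence some fixed $\sigma$ has $\mathbb EZ\le1/10$.

For this $\sigma$, Markov's inequality for $1+Z$ gives $\Pr(Z\ge3/4)<0.63$. With probability at least $0.37-\delta>1/4$, all rules are safe and $Z<3/4$. By (14), the average gap is then at least

$$\frac\theta2\Big(\frac1{1+\theta}-\frac34\Big)\ge\frac\theta{16}\ge\frac1{256}\min\Big\{1,\sqrt{\frac dT}\Big\}.\qquad∎$$

**Remark 1.** Suppose a $\delta$-safe algorithm uses only $\{0,1\}$-valued rules. In the first construction, (13) forces $\hat r_t(a)=1$ for all $t\le T$ with $\mathsf P'$-probability at least $1-\delta$, for every small $\theta>0$. Letting $\theta\to0$ gives the same statement under $\mathsf P$. The TPR gap is then at least $1-2\beta\ge1/2$ in every round.

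## C The Width (1) at Small Audit Rates

Proposition 1 of Yamada et al. is stated for all $p\in(0,1)$, and $c_t=1$ until an audit finds an OOD input. It may therefore appear to cover vanishing audit rates. The following example shows that it does not. The gap in its proof is that realized importance weights are used as increment bounds in a martingale inequality that requires such bounds in advance.

**Example 1.** Take $\alpha=0.05$, $\Lambda=\{0,1\}$ and one scoring function that is never updated, so that $U_t=1$. Let OOD scores equal $0,1,2$ with probabilities $0.94,0.02,0.04$. Threshold $0$ then has FPR $0.06$. ASAT selects the smallest threshold whose estimated FPR plus (1) is at most $\alpha$, or $+\infty$ if there is none. *As $p\to0$, the probability that it selects threshold $0$ at some time after the burn-in tends to one.*

*Proof.* First run ASAT with every audit coin forced to zero. Then $c_t=1$, $N_t^{(o)}\to\infty$, and the width (1) tends to zero.

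Suppose threshold $0$ is never selected. Every OOD input with score $0$ or $1$ is then labeled, so the estimated FPR of threshold $1$ almost surely has limit superior at most $0.04$. Threshold $1$ is thus selected from some time on, and no further input with score $2$ is labeled. The estimated FPR of threshold $0$ then tends to $0.02/0.96<\alpha$, so it is eventually selected. This is a contradiction.

Hence threshold $0$ is almost surely selected at a finite time. At that time (1) is at most $0.05$, which forces $N_t^{(o)}\ge2400\log(8/\delta)$. This exceeds the burn-in of $173\log(4/\delta)$ required by the proposition.

Given $\epsilon>0$, choose $T$ so that the selection occurs by round $T$ with probability at least $1-\epsilon$. This $T$ does not depend on $p$. The actual run agrees with the forced run through round $T$ with probability at least $1-pT$. It therefore violates the FPR constraint with probability at least $1-\epsilon-pT$. ∎
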